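\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\calU{\mathcal U}
\newcommand\calE{\mathcal E}
\newcommand\eps\varepsilon
\newcommand\aggcost{\mathrm{aggcost}}
\newcommand\opt{\mathtt{opt}}
\newcommand\OPT{\mathtt{OPT}}
\newcommand\norm[1]{\lVert#1\rVert}

\title{Clustering in Convexly Varying Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Conroy and Sarkar proved that choosing $k$ centers to minimize the worst $k$-median cost over $T$ edge weightings of a graph admits no finite approximation once $T\ge3$, unless $\mathrm P=\mathrm{NP}$. We ask what happens if the centers must also serve every \emph{mixture} of the weightings.

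The larger family of metrics makes the problem approximable. We give a randomized polynomial-time $O(\log T/\log\log T)$-approximation that opens at most $k$ centers, on any graph. Under a standard complexity assumption this ratio is optimal, even on stars.

The ratio is unchanged if each weighting is replaced by all weightings obeying a separable convex budget. In particular, $k$-median has a constant-factor approximation under budgeted or axis-parallel ellipsoidal uncertainty in the edge lengths. For a single budget we also obtain a constant factor for $k$-supplier, and an essentially optimal factor $2+\eps$ for $k$-center.
\end{abstract}

\section{Introduction}

A facility stays where it was built, while the travel times around it change. Chakrabarty, Conroy and Sarkar~\cite{CCS25} model this by \emph{aggregate clustering}: a base graph carries $T$ edge weightings, and one set of $k$ centers is evaluated under all of them. They obtain constant factors for $T=2$. For $T=3$ it is already NP-hard to tell whether the optimum is zero, so their algorithms for larger $T$ take time exponential in $T$ and in either $k$ or the treewidth.

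Their hard instances jump between three unrelated weightings, with nothing in between. Real networks pass through intermediate states, and robust optimization usually describes uncertain data by a convex set. In this paper we ask \emph{whether the hardness survives when the set of weightings is convex}. Taking the convex hull does change the problem. Distances are concave in the edge lengths, so the worst weighting for a set of centers need not be an extreme point.\footnote{Clustering under the average weighting is an $O(T)$-approximation for the hull, and no better. Take one client, $k=1$, one facility that is always at distance $1$, and another at distance $T-1$ in one scenario and $0$ in the rest.}

\begin{definition}[Convex aggregate clustering]
The input is a connected undirected graph $G=(V,E)$ on $n$ vertices, facilities $F\subseteq V$, clients $C\subseteq V$ with positive weights $w$, an integer $k\ge1$, and a compact convex set $\calU\subseteq\RR^E_{\ge0}$. Let $d_\ell$ be the shortest-path distance under lengths $\ell$. We seek $S\subseteq F$ with $|S|\le k$. The $k$-median problem minimizes
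\[\aggcost(S):=\max_{\ell\in\calU}\sum_{u\in C}w(u)\,d_\ell(u,S).\]
The $k$-supplier problem minimizes $\max_{\ell\in\calU}\max_{u\in C}d_\ell(u,S)$, and $k$-center is its case $F=C$.
\end{definition}

Our first example is the hull of $T$ weightings. With $G$ complete, this covers the mixtures of any $T$ metrics. The next definition lets us treat it together with the standard uncertainty sets, which have exponentially many extreme points.

\begin{definition}[Budget sets]
A \emph{budget set} has the form $\{\ell\ge0:\sum_e c_e(\ell_e)\le1\}$. Each $c_e:[0,\infty)\to[0,\infty]$ is an explicitly given closed convex piecewise-linear function, with $c_e(0)=0$ and $c_e\not\equiv0$.
\end{definition}

Costs are monotone in $\ell$, so a single weighting $\ell^0$ is represented by the budget set $\{0\le\ell\le\ell^0\}$. The polytope of Bertsimas and Sim~\cite{BS03}, in which edge $e$ suffers a fraction of its maximum delay and the fractions have bounded sum, is represented in the same way. So is an axis-parallel ellipsoid around $\ell^0$~\cite{BN99}, up to a factor $1+\eps$, by interpolating the quadratics.

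\subsection{Our Findings}

\textbf{Mixtures of $T$ metrics.} When $\calU$ is the hull of $T$ weightings, we approximate $k$-median within $O(\log T/\log\log T)$, in time polynomial in all parameters (Theorem~\ref{thm:main}). There is a matching lower bound (Theorem~\ref{thm:hard}).

By the minimax theorem, facing all mixtures is the same as facing the $T$ original weightings while fixing each client's (randomized) route in advance. So the result also locates the source of the hardness in~\cite{CCS25}. One can compete with every solution whose routes are fixed. One cannot compete with solutions that reroute in each scenario.

\medskip\noindent\textbf{Budgeted changes.} Theorem~\ref{thm:main} holds more generally for the hull of $T$ budget sets. Thus $k$-median has a constant-factor approximation over any one budget set, with a constant independent of the functions $c_e$. In this case we also approximate $k$-center within $2+\eps$ and $k$-supplier within a constant (Theorem~\ref{thm:center}). Beating $2$ for $k$-center is NP-hard even in a fixed metric~\cite{HN79}.

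\medskip\noindent\textbf{Techniques.} The worst metric depends on the solution, so there is no metric in which to do the usual filtering. We work with flows instead, and the cost becomes a norm of the edge loads. A sampling procedure first finds $O(k)$ centers. We can then close a quarter of the surplus centers at a constant-factor loss, but repeating this would lose a factor polynomial in $k$. The main step is a way to restart. If closing does not finish the job, then almost all of our clusters nearly coincide with optimal ones. From them we build a new solution, with comparable surplus, whose cost bound \emph{does not depend on the cost of the current solution}.

\paragraph*{Open Directions}
For $k$-center over the hull of $T$ weightings, we know only the factor $O(T)$ given by averaging. Our method also leaves $k$-means open, since its cost is not concave in $\ell$. Finally, our constants are large and we have not tried to optimize them. Is $k$-median over a budget set harder to approximate than ordinary $k$-median?

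\subsection{Related Works}

Scenario-dependent travel times were studied with heuristics by Serra and Marianov~\cite{SM98}. Fulkerson and Harding~\cite{FH77} considered lengthening edges under a linear budget for one source and sink. We know of no earlier approximation algorithm for $k$-median over mixtures or over general budget sets, beyond averaging.

In \emph{robust} or \emph{socially fair} $k$-median, the metric is fixed and the client set varies over $T$ scenarios~\cite{AGGN10}. The optimal ratio there is also $\Theta(\log T/\log\log T)$, by Makarychev and Vakilian~\cite{MV21} and Bhattacharya et al.~\cite{BCMN14}. Our lower bound is a short reduction from the latter. The algorithms for that problem rely on the single underlying metric.

For the linear budget $\sum_e\kappa_e\ell_e\le1$, our objective is the least congestion with which the demand can reach $S$ under capacities $\kappa$. This special case is the congestion version of simultaneous source location~\cite{AGGMM09}, and is equivalent to graph label selection~\cite{GB09}. John, Meierhans and Probst Gutenberg~\cite{JMP26} approximate it within $\tilde O(\log^{1.5}n)$ using tree cut sparsifiers, which do not account for lengths. Theorem~\ref{thm:main} gives a constant factor here.

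Several of our ingredients have precedents. Closing centers repeatedly is the reverse greedy strategy~\cite{CKY06}, and choosing them by a two-coloring follows~\cite{CGTS02}. The Poisson-clock argument in Claim~\ref{clm:capture} is modeled on~\cite{CCPV07}. Lemma~\ref{lem:sep} plays the role of the Lov\'asz--Cherkassky theorem on simultaneous flows between terminals~\cite{Lov76}. Section~\ref{sec:center} combines the packing argument of~\cite{HS86} with uncrossing, as used in source location~\cite{AIMF02}.

\section{Hardness of Approximation}

\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$, there is no polynomial-time $o(\log T/\log\log T)$-approximation for $k$-median over the hull of $T$ weightings. This holds even if $G$ is a star, $F=C=V$ and $w\equiv1$.
\end{theorem}

As usual, the randomized form of the assumption excludes randomized algorithms.

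\begin{proof}
Given $C_1,\dots,C_T\subseteq V_0$, consider minimizing $\mathrm{val}(S):=\max_t|C_t\setminus S|$ over sets $S\subseteq V_0$ of size at most $k$. This is robust $k$-median on a uniform metric, which has the stated hardness~\cite[Theorem 11]{BCMN14}. We may assume its optimum is at least $1$.

Form a star with leaves $V_0$ and a new hub, and allow $k+1$ centers. In weighting $t$, the edges to $C_t$ have length $1$ and the others have length $0$. Opening $S$ and the hub has a cost that is linear in $\ell$, so its aggregate cost is $\mathrm{val}(S)$. Conversely, any solution $S'$ has $\aggcost(S')\ge\mathrm{val}(S'\cap V_0)$, and dropping one leaf raises $\mathrm{val}$ by at most $1$. So an $\alpha$-approximation for our problem gives an $(\alpha+1)$-approximation for $\mathrm{val}$.
\end{proof}

\section{A Tight Approximation for $k$-Median}

Throughout, $\rho:=\log(16T)/\log\log(16T)$, with natural logarithms. All hidden constants are absolute.

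\begin{theorem}\label{thm:main}
Let $\calU$ be the convex hull of budget sets $\calU_1,\dots,\calU_T$. A randomized polynomial-time algorithm finds, with high probability, a set $S\subseteq F$ with $|S|\le k$ and $\aggcost(S)\le O(\rho)\cdot\opt$.
\end{theorem}

\subsection{Routings}

For $x\in\RR^E_{\ge0}$ and $t\in[T]$, define
\[\norm x:=\max_{\ell\in\calU}\langle\ell,x\rangle,\qquad
\Gamma_t(x):=\sum_e\sup_{s\ge0}\big(sx_e-c_{t,e}(s)\big),\]
where the $c_{t,e}$ describe $\calU_t$. Both functions are monotone and convex, and $\norm\cdot$ is homogeneous. Maxima of vectors are taken coordinatewise. We use two elementary properties, proved in Fact~\ref{fact:gamma}:
\begin{gather}
\Gamma_t\big(\max_i x_i\big)\le\sum_i\Gamma_t(x_i)\le\Gamma_t\Big(\sum_i x_i\Big),\label{eq:add}\\
\norm x\le1+\max_t\Gamma_t(x),\qquad\text{and}\qquad\norm x\le1\ \Longrightarrow\ \Gamma_t(x)\le1.\label{eq:young}
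\end{gather}

A \emph{flow} $f$ is a nonnegative combination of directed paths in $G$, where single-vertex paths are allowed. Its \emph{value} $|f|$ is its total weight. Its \emph{supply} is the vector of weights starting at each vertex. Its \emph{load} $\bar f\in\RR^E_{\ge0}$ is the weight crossing each edge, in both directions together. Flows can be split, reversed and concatenated, and shortcutting a walk does not raise the load. A \emph{routing to $S$} is a flow with supply $w$ whose paths end in $S$. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\aggcost(S)=\max_{\ell\in\calU}\min_f\langle\ell,\bar f\rangle=\min_f\norm{\bar f},
\end{equation}
where $f$ ranges over routings to $S$.

The right side of \eqref{eq:minimax} is a linear program of polynomial size. Its value is therefore zero or lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We try all powers of two in a slightly larger range as guesses for $\opt$, and keep the best solution found. After rescaling, it suffices to \emph{assume $\opt\le1$ and find a solution of cost $O(\rho)$}. Below, ``we can find'' means in polynomial time with high probability.

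We need four lemmas, whose proofs are deferred. The first is a bicriteria algorithm that extends a given set $X$ of centers. The loss $\rho$ is added to the cost of using $X$, and does not multiply it.

\begin{lemma}[Extension]\label{lem:ext}
Let $X\subseteq F$ and $k',B\ge1$ be given. Suppose there is a routing $g_0+g$ such that $g_0$ ends in $X$, $g$ ends in at most $k'$ facilities, $\norm{\bar g_0}\le B$ and $\norm{\bar g}\le1$. Then we can find $Y\subseteq F$ with $|Y|=O(k')$ and $\aggcost(X\cup Y)=O(B+\rho)$.
\end{lemma}

For the second lemma, each item $a$ of a finite set has a collection of \emph{options}. An option is a flow together with a \emph{charge} $q_a\in\RR^E_{\ge0}$. The options of an item come in polynomially many types, each described by linear constraints on the arc flows and the charge. A set $N$ of items is \emph{affordable} if its members have options with $\sum_{a\in N}\Gamma_t(q_a)\le1$ for all $t$.

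\begin{lemma}[Selection]\label{lem:sel}
We can find a set of items at least as large as every affordable set, and options for its members with $\norm{\max_a q_a}=O(\rho)$.
\end{lemma}

This controls only the maximum of the charges. The last two lemmas deal with flows that compete for an edge. Call a family of flows $(g_a)$ \emph{balanced} if, at every vertex, no member accounts for more than half of the weight ending there.

\begin{lemma}[Separation]\label{lem:sep}
Let $(f_a)$ be flows, each of load at most $M$. They can be split as $f_a=f_a^++f_a^-$ so that $\sum_a\bar f_a^+\le M$, and so that the paths of the flows $f_a^-$ can be cut to prefixes forming a balanced family of total load at most $2M$.
\end{lemma}

\begin{lemma}[Exchange]\label{lem:exch}
If $(g_a)$ is balanced, there are flows $g_{aa'}$ for $a\ne a'$, of total load at most $2\sum_a\bar g_a$, with the following properties. The flow $\sum_{a'}g_{aa'}$ has the same supply as $g_a$. The flow $\sum_a g_{aa'}$ delivers to each vertex exactly the supply of $g_{a'}$ there.
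\end{lemma}

\subsection{Getting down to $k$ centers}

The \emph{surplus} of a set $A\subseteq F$ is $|A|-k$.

\begin{lemma}\label{lem:step}
There is an absolute constant $K$ such that, given $A\subseteq F$ of surplus $m\ge1$, we can find
\begin{enumerate}
\item[(a)] a set $A^-$ of surplus at most $3m/4$ with $\aggcost(A^-)\le K(\aggcost(A)+\rho)$; and
\item[(b)] if $|A^-|>k$, a set $A^+$ of surplus at most $Km$ with $\aggcost(A^+)\le K\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute an optimal routing $p$ to $A$, and let $P$ be its load. Let $p_a$ be the part ending at $a$. Write $w_a$ for its supply and $|w_a|$ for its value.

We will use the following consequence of Lemma~\ref{lem:exch} twice.
\begin{quote}
$(*)$ Let $(g_a)_{a\in A}$ be balanced, with the supply of $g_a$ at most $w_a$. Then each $a$ has a flow of value $|g_a|$ from $a$ to $A\setminus\{a\}$ with load at most $P+h_a$, where $h_a\ge0$ and $\sum_a h_a\le2\sum_a\bar g_a$.
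\end{quote}
Indeed, go backwards along $p_a$ to the supply of $g_a$, then along each $g_{aa'}$, and then along $p_{a'}$ to $a'$. For a fixed $a$, this uses each part of $p$ at most once.

\medskip\noindent\emph{Comparing with the optimum.}
Let $f^*$ be an optimal routing to an optimal solution $\OPT$. Its load $H^*$ has $\norm{H^*}\le1$. Split it as $f^*=\sum_a f^*_a$, where $f_a^*$ has supply $w_a$. Say that $a$ \emph{dominates} $o\in\OPT$ if $f^*_a$ brings more than half of the weight ending at $o$. Each $o$ has at most one dominator.

Let $N_1$ be the set of $a$ for which at least $|w_a|/4$ of $f_a^*$ ends at centers that $a$ does not dominate. Every $a\notin N_1$ dominates some center. Call $a\notin N_1$ \emph{good} if it dominates exactly one center, denoted $o(a)$. Counting centers gives $|A|-|N_1|\le k$, so $|N_1|\ge m$. It also shows that at most $k-(|A|-|N_1|)\le|N_1|$ elements outside $N_1$ dominate two or more centers. Hence all but at most $2|N_1|$ elements of $A$ are good. For a good $a$,
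\begin{equation}\label{eq:good}
\text{$f_a^*$ brings at least $\tfrac34|w_a|$ to $o(a)$, and $f^*$ brings at most $2|w_a|$ to $o(a)$.}
\end{equation}

\noindent\emph{Gathering.}
Let an option of type $v\in F$ for $a$ be a flow of value $\frac34|w_a|$ that has supply at most $w_a$ and ends at $v$. Its charge is its load. By \eqref{eq:add}, \eqref{eq:young} and \eqref{eq:good}, the good elements form an affordable set. Lemma~\ref{lem:sel} returns a set $A'\subseteq A$ with $|A\setminus A'|\le2|N_1|$, and flows $r_a$ for $a\in A'$ such that $Q:=\max_a\bar r_a$ has norm $O(\rho)$. Let $X$ be the set of facilities at which these flows end, so $|X|\le|A|$.

For the analysis, split $r_a=r_a^++r_a^-$ by Lemma~\ref{lem:sep} with $M=Q$. Put
\[N_2:=\{a\in A':|r_a^-|\ge|w_a|/4\},\qquad\nu:=|N_1\cup N_2|\ge m.\]

\noindent\emph{Closing centers.}
An \emph{escape} of $a$ is a flow of value $|w_a|/16$ from $a$ to $A\setminus\{a\}$, together with a charge $q_a\ge0$ such that its load is at most $P+Q+q_a$. We claim that $N_1\cup N_2$ is affordable when the options are escapes.

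For $N_2$, apply $(*)$ to the prefixes of the flows $r_a^-$. Each $a\in N_2$ gets a flow of value at least $|w_a|/4$ and load at most $P+4Q$. Scaling it down gives an escape of zero charge.

For $N_1$, take a balanced subflow of $f^*$ as follows. At a center with no dominator, keep all the flow. At a center dominated by $a$, keep all the flow of the other elements and an equal weight of $f_a^*$. Each $a\in N_1$ retains value at least $|w_a|/4$, so $(*)$ gives it an escape of charge $h_a/4$. These charges sum to at most $H^*$, and \eqref{eq:add} and \eqref{eq:young} prove the claim.

Lemma~\ref{lem:sel} now returns a set $N$ with $|N|\ge\nu$, and escapes $f_a$ for $a\in N$. Each has load at most $M:=P+Q+\max_a q_a$, and $\norm M\le\norm P+O(\rho)$. Apply Lemma~\ref{lem:sep} to them, and then Lemma~\ref{lem:exch} to the prefixes. The part $f_a^+$ ends in $A\setminus\{a\}$. So does the exchanged part, because the supply of $f_{a'}$ sits at $a'$. Thus all $a\in N$ can \emph{simultaneously} send $|w_a|/16$ to $A\setminus\{a\}$, with total load at most $5M$. We compute such flows by linear programming.

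Order $A$ arbitrarily. After reversing the order if necessary, at least half of the elements of $N$ send at least half of their flow to later elements. Process these from last to first. Give each one of two colors, so that at most half of its forward flow goes to elements of its own color. Let $R$ be the larger color class. Then $|R|\ge\nu/4$, and each $a\in R$ sends at least $|w_a|/64$ to $A^-:=A\setminus R$.

Following $p$ and then these flows, scaled by at most $64$, gives a routing to $A^-$ of load at most $P+320M$. The surplus of $A^-$ is at most $m-\nu/4\le3m/4$. This proves (a).

\medskip\noindent\emph{Restarting.}
Suppose $|A^-|>k$. Then $\nu<4m$. Let $A^*$ be the set of good elements of $A'\setminus N_2$. We have $|A^*|\ge|A|-5\nu\ge k-19m$, so at most $19m$ centers of $\OPT$ lie outside $o(A^*)$.

Fix $a\in A^*$. The flow $r_a^+$ has value at least $|w_a|/2$, and the part of $f_a^*$ ending at $o(a)$ has value at least $\frac34|w_a|$. Both supplies are at most $w_a$, so their coordinatewise minimum has mass at least $|w_a|/4$. We can therefore send $|w_a|/4$ from $o(a)$ to $X$, going backwards along $f_a^*$ and then along $r_a^+$. Over all $a\in A^*$, the load is at most $H^*+Q$.

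By \eqref{eq:good}, scaling these flows by at most $8$ forwards to $X$ everything that $f^*$ brings to $o(A^*)$. Let $g_0$ be this extended part of $f^*$, and let $g$ be the rest of $f^*$. They satisfy the hypothesis of Lemma~\ref{lem:ext} with $k'=19m$ and $B=9+8\norm Q=O(\rho)$. The algorithm knows $X$, $k'$ and $B$, so it can run that lemma. The resulting set $A^+:=X\cup Y$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ext} with $X=\emptyset$, $k'=k$ and $B=1$ gives a set of surplus $O(k)$. Enlarging $K$, we may assume its cost is at most $K\rho$. Fix a constant $s$ with $K(3/4)^{s-1}\le1/2$.

A phase starts from a set $A_0$ of surplus $m$ and cost at most $K\rho$. It computes $A_{i+1}:=A_i^-$ for $i=0,\dots,s-1$, and stops with the output $A_i$ as soon as some $A_i$ has at most $k$ elements. Since $s$ is a constant, all these sets have cost $O(\rho)$. If the phase does not stop, then $A_{s-1}^+$ has surplus at most $K(3/4)^{s-1}m\le m/2$ and cost at most $K\rho$, and it starts the next phase. The algorithm stops within $O(\log 2k)$ phases.
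\end{proof}

\subsection{Proof of the extension lemma}

\paragraph*{Linear Programming Relaxation}
We look for a flow $f_0$ ending in $X$ and, for each $i\in F$, a number $y_i\in[0,1]$ and a flow $f_i$ ending at $i$ with supply $z_i\le w$. We require that $\mu:=f_0+\sum_i y_if_i$ has supply $w$, and that
\[\sum_i y_i\le k',\qquad\norm{\bar\mu}\le B+1,\qquad
\Gamma_t(\bar f_i)\le1\ \ \forall i,t,\qquad\sum_i y_i\Gamma_t(\bar f_i)\le1\ \ \forall t.\]
Each $\Gamma_t$ is a sum of piecewise-linear convex functions. Hence this is a linear program in the numbers $y_i$ and the arc flows of $f_0$ and $y_if_i$. By \eqref{eq:add} and \eqref{eq:young}, the routing $g_0+g$ gives a feasible solution.

Solve the program, discard every $i$ with $y_i=0$, and decompose the flows into polynomially many paths. Paths of different flows are regarded as distinct. Write $\mu(\pi)$ for the weight of path $\pi$ in $\mu$, and put $H:=\bar\mu$.

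\paragraph*{Rounding}
Paths become \emph{settled} over time. Initially only the paths of $f_0$ are settled. A client $u$ is \emph{active} while its settled paths have $\mu$-weight less than $w(u)/2$. A path is \emph{live} if it is unsettled and its client is active. A facility $i$ is \emph{alive} if $f_i$ has a live path. Facilities have priorities, starting from
\[\omega_{i,1}:=y_i\Big(\frac1{k'}+\frac1T\sum_t\Gamma_t(\bar f_i)\Big),\qquad\text{so that}\quad\sum_i\omega_{i,1}\le2.\]
While some client is active, we run rounds $j=1,2,\dots$ with parameters
\[\gamma_j:=1/\lceil\sqrt j\,\rceil,\qquad\lambda_j:=4j,\qquad\beta_j:=\gamma_j/\lambda_j.\]
Note that $\sum_j\beta_j\le1$. In round $j$, the words active, live and alive refer to the start of the round.

\begin{enumerate}
\item For each alive $i$, independently draw a Poisson variable $\xi_{i,j}$ of mean $\lambda_jy_i$. Add the set $I_j:=\{i:\xi_{i,j}\ge1\}$ to $Y$.

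\item A \emph{capture} for a set $I$ sends at most $\gamma_j\mu(\pi)$ along each live path $\pi$. This amount may leave $\pi$ at any of its vertices. From there it is carried to $I$ by a \emph{transfer flow}, whose total load is at most $\beta_j\max_{i\in I}\bar f_i$.

Given a capture for $I_j$, let $b_j(u)$ be the amount captured from client $u$. For alive $i$, let $z_i^j$ be the supply of the live part of $f_i$, with total mass $|z_i^j|$, and put
\[\Delta_{i,j}:=\sum_u\frac{z_i^j(u)}{|z_i^j|}\cdot\frac{b_j(u)}{\gamma_jw(u)}\in[0,1].\]
By linear programming, choose a capture maximizing $\sum_{i\text{ alive}}\omega_{i,j}\Delta_{i,j}$. Set $\omega_{i,j+1}:=\omega_{i,j}(1-\Delta_{i,j}/2)$.

\item Settle (i) each live path $\pi$ along which a total of at least $\mu(\pi)$ has been captured so far, and (ii) all live paths of each alive $i$ with $\sum_{j'\le j}\gamma_{j'}\Delta_{i,j'}\ge1$.
\end{enumerate}

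The sampled flows may overlap heavily, and a capture can use only the maximum of their loads. The next claim shows that this suffices.

\begin{claim}\label{clm:capture}
Conditioned on the earlier rounds, $\EE\sum_{i\text{ alive}}\omega_{i,j}\Delta_{i,j}\ge\frac1{16}\sum_{i\text{ alive}}\omega_{i,j}$.
\end{claim}

\begin{proof}
We drop the index $j$. The objective has the form $\sum_u\tau(u)b(u)$ over active clients, where $\tau\ge0$ and $\sum_u\tau(u)\gamma w(u)=\sum_{i\text{ alive}}\omega_i$.

Captures are flows in a single-commodity network. Each client has an arc of capacity $\gamma\mu(\pi)$ to a node for each of its live paths $\pi$, that node has arcs to the vertices of $\pi$ in $G$, and $I$ is the set of sinks. So the achievable vectors $b$ form a polymatroid~\cite{Meg74}. The greedy algorithm then shows that the optimum is the integral, over $s>0$, of the largest amount that can be captured from $\{u:\tau(u)>s\}$.

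Fix a set $C'$ of active clients. Let $\mathrm{cap}(I)$ be the largest amount that can be captured from $C'$ for the set $I$. This is monotone in $I$. Put $\theta:=\gamma w(C')/8$. By the above, it suffices to prove $\EE\,\mathrm{cap}(I_j)\ge\theta/2$. We first show that
\begin{equation}\label{eq:gain}
\mathrm{cap}(I)\le\theta\quad\Longrightarrow\quad\sum_{i\text{ alive}}\lambda y_i\big(\mathrm{cap}(I\cup\{i\})-\mathrm{cap}(I)\big)\ge\theta.
\end{equation}

Among the maximum captures from $C'$, take one whose transfer flow has the least total load. Call a live path $\pi$ from $C'$ \emph{open} if less than $\gamma\mu(\pi)$ is captured along it. No open path $\pi$ shares an edge with the transfer flow. Otherwise, some transfer path reaches a vertex $v$ of $\pi$ after at least one edge. We could cancel a little of the captured amount that feeds this transfer path, and feed its suffix at $v$ from $\pi$ instead. This keeps the total captured amount and lowers the load.

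Call $u\in C'$ \emph{rich} if at most $\gamma w(u)/4$ is captured from it. As $\mathrm{cap}(I)\le\theta$, the rich clients have weight at least $w(C')/2$. The live paths of a rich $u$ have $\mu$-weight at least $w(u)/2$, so they have at least $\gamma w(u)/4$ of unused capacity. In particular, its open paths have $\mu$-weight at least $w(u)/4$.

Now add $i$ to $I$. Add to the transfer flow every open path $\pi$ of $f_i$ that starts at a rich client, with weight $\beta f_i(\pi)$. The edges of these paths were unused, so the load bound holds. At most $\beta z_i(u)\le\gamma w(u)/4$ of the new flow starts at $u$. We feed it from the unused capacity of the live paths of $u$, leaving those paths at $u$ itself. Multiplying the gain by $\lambda y_i$ and summing over $i$ gives at least $\gamma\sum_{u\text{ rich}}w(u)/4\ge\theta$. This proves \eqref{eq:gain}.

Generate $I_j$ by running independent Poisson clocks of rates $\lambda y_i$ for one unit of time. Let $I(s)$ be the set of clocks that have rung by time $s$. The sum in \eqref{eq:gain} is the expected growth rate of $\mathrm{cap}(I(s))$, so
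\[\EE\,\mathrm{cap}(I_j)\ge\theta\int_0^1\Pr[\mathrm{cap}(I(s))\le\theta]\,ds\ge\theta\Pr[\mathrm{cap}(I_j)\le\theta].\]
Also $\EE\,\mathrm{cap}(I_j)\ge\theta\Pr[\mathrm{cap}(I_j)>\theta]$. Adding the two bounds finishes the proof.
\end{proof}

\paragraph*{Number of Centers}
By Claim~\ref{clm:capture}, each round multiplies the expected total priority of the alive facilities by at most $31/32$. If $i$ is alive in round $j$, rule (ii) has not applied to it, so $\sum_{j'<j}\Delta_{i,j'}\le1/\gamma_j\le\sqrt j+1$. Since $1-\Delta/2\ge\exp(-\Delta)$ on $[0,1]$, we get
\begin{equation}\label{eq:decay}
\EE\sum_{i\text{ alive in round }j}\omega_{i,1}\ \le\ \eta_j:=2\exp(\sqrt j+1)\,(31/32)^{j-1}.
\end{equation}
The $\eta_j$ decay exponentially. As $y_i\le k'\omega_{i,1}$, we have $\EE|Y|\le k'\sum_j\lambda_j\eta_j=O(k')$.

While some client is active, the alive facilities have $\sum y_i\ge1/2$, because $z_i\le w$. So round $j$ takes place with probability at most $2k'\eta_j$, and $O(\log2k')$ rounds suffice with probability at least $15/16$.

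\paragraph*{Load of the Transfer Flows}
Let $L$ be the total load of all transfer flows. Convexity, the bound $\sum_j\beta_j\le1$ and \eqref{eq:add} give
\[\Gamma_t(L)\le W_t:=\sum_j\sum_{i\text{ alive in round }j}\beta_j\Gamma_t(\bar f_i)\,\xi_{i,j}.\]
The coefficients lie in $[0,1]$. The conditional means of the terms add up to
\[Z_t:=\sum_j\gamma_j\sum_{i\text{ alive in round }j}y_i\Gamma_t(\bar f_i).\]
Choose $J=O(\log16T)$ with $T\sum_{j>J}\eta_j\le1/16$. The first $J$ rounds contribute at most $\sum_{j\le J}\gamma_j\le2\sqrt J$ to each $Z_t$. By \eqref{eq:decay} and the definition of $\omega_{i,1}$, the later rounds contribute at most $1/16$ to $\EE\sum_tZ_t$. So with probability at least $15/16$, all $Z_t\le2\sqrt J+1$.

By Fact~\ref{fact:tail} and a union bound, all $W_t=O(\rho)$ with probability at least $7/8$. In that case $\norm L=O(\rho)$ by \eqref{eq:young}.

\paragraph*{The Routing}
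Let $h$ be the sum of all captures. It is a flow from the clients to $Y$, with supply $b:=\sum_jb_j$. By rule (i), at most $2\mu(\pi)$ is ever captured along a path $\pi$. Hence $b\le2w$ and $\bar h\le2H+L$.

We route the weight $\mu(\pi)$ of each settled path $\pi$ from its client to $X\cup Y$. A path of $f_0$ already ends in $X$. A path settled by rule (i) uses its own share of $h$.

The remaining settled paths of $f_i$ were settled by rule (ii), in some round $j$. Following them brings at most $y_i|z_i^j|$ to $i$. The live part of $f_i$ only shrinks over time, so rule (ii) gives
\[y_i|z_i^j|\le y_i\sum_{j'\le j}\gamma_{j'}\Delta_{i,j'}|z_i^{j'}|\le\sum_uy_iz_i(u)\frac{b(u)}{w(u)}.\]
We can thus send this weight backwards along the paths of $f_i$, using at most $\mu(\pi)b(u)/w(u)\le2\mu(\pi)$ on a path $\pi$ from $u$. Over all $i$, client $u$ receives at most $b(u)$, and we forward this to $Y$ along $h$.

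The total load is at most $3H+2\bar h\le7H+2L$. At the end no client is active, so at least half of each client's weight has been routed. Scaling by at most $2$ gives a routing to $X\cup Y$ of norm at most $14(B+1)+4\norm L$.

By Markov's inequality for $|Y|$, the bounds on size, time and cost hold together with probability at least $3/4$. We can check them, and repeat on failure. This proves Lemma~\ref{lem:ext}.\qed

\subsection{Remaining deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
For each item $a$ and type $v$, take a number $x_{av}\ge0$ and, if $x_{av}>0$, an option of that type with charge $q_{av}$. Maximize $\sum x_{av}$ subject to
\[\sum_vx_{av}\le1\ \ \forall a,\qquad\Gamma_t(q_{av})\le1\ \ \forall a,v,t,\qquad\sum_{a,v}x_{av}\Gamma_t(q_{av})\le1\ \ \forall t.\]
This becomes a linear program once each option is multiplied by its $x_{av}$. Let $\nu$ be the integer part of its optimum. Then $\nu$ is at least the size of any affordable set.

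Scale $x$ down to sum to $\nu$. It now lies in the base polytope of the matroid that allows $\nu$ pairs $(a,v)$, at most one per item. Randomized swap rounding~\cite{CVZ10} returns a base with marginals $x$, for which linear functions with coefficients in $[0,1]$ obey the Chernoff bounds. In particular, a function of mean at most $1$ exceeds $s\ge1$ with probability at most $\exp(s)/s^s$. This is at most $1/(2T)$ for some $s=O(\rho)$.

So with probability at least $1/2$, the chosen options satisfy $\sum_a\Gamma_t(q_a)\le s$ for all $t$. Then $\norm{\max_aq_a}\le1+s$ by \eqref{eq:add} and \eqref{eq:young}. We repeat on failure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We let weight travel along its paths, and let different flows cancel where they meet. Consider a path $\pi=(v_0,\dots,v_r)$ of $f_a$. Let $x_{\pi,i}\in[0,f_a(\pi)]$ stand for the weight arriving at $v_i$, where $x_{\pi,0}=f_a(\pi)$. Let $\alpha_a(v)$ be the total weight of $f_a$ arriving at $v$, and put
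\[\sigma_a(v):=\frac{\big(\alpha_a(v)-\sum_{a'\ne a}\alpha_{a'}(v)\big)_+}{\alpha_a(v)},\qquad\text{with }0/0:=0.\]
Consider the map that replaces every $x_{\pi,i+1}$ by $x_{\pi,i}\,\sigma_a(v_i)$. It sends the box of all vectors $x$ to itself. It is continuous, including where $\alpha_a(v_i)=0$, because $x_{\pi,i}\le\alpha_a(v_i)$ and $\sigma_a\le1$. By Brouwer's theorem it has a fixed point. The lemma asserts only existence, so we never compute this point.

At the fixed point, a fraction $\sigma_a(v)$ of the weight of $f_a$ arriving at $v$ passes $v$, and the rest stops there. Let $f_a^+$ be the weight that passes every vertex of its path, including the last. Let $f_a^-$ be the rest, and cut its paths where they stop.

At each vertex, at most one $a$ has $\sigma_a(v)>0$. So the flows $f_a^+$ are vertex-disjoint, and $\sum_a\bar f_a^+\le M$. Likewise, each direction of an edge is used by the prefixes of only one flow, so the prefixes have total load at most $2M$.

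Finally, the weight of $f_a$ stopping at $v$ is $\min\{\alpha_a(v),\sum_{a'\ne a}\alpha_{a'}(v)\}$. If no flow has a strict majority at $v$, then all weight stops there. If one does, it accounts for exactly half of the stopping weight. In both cases the family is balanced at $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Fix a vertex $v$, and let $s_a$ be the weight of $g_a$ ending at $v$. Partition a circle into arcs of lengths $s_a$. Let $s_{aa'}$ be the measure of the points of arc $a$ whose antipodes lie in arc $a'$. This matrix is symmetric with row sums $s_a$. Its diagonal is zero, since no arc exceeds half the circle. For each $v$, let $g_{aa'}$ follow $s_{aa'}$ units of $g_a$ to $v$, and then $s_{aa'}$ units of $g_{a'}$ backwards. Every path is used once in each direction.
\end{proof}

\section{$k$-Center and $k$-Supplier over a Budget Set}\label{sec:center}

\begin{theorem}\label{thm:center}
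Let $\calU$ be a budget set. For every $\eps>0$, $k$-center over $\calU$ has a deterministic $(2+\eps)$-approximation, in time polynomial in the input size and $1/\eps$. Also, $k$-supplier over $\calU$ has a randomized polynomial-time $O(1)$-approximation.
\end{theorem}

Put $D(v,S):=\max_{\ell\in\calU}d_\ell(v,S)$, so that the objective is $\max_{v\in C}D(v,S)$. The \emph{energy} of a function $\varphi:V\to\RR_{\ge0}$ is $\calE(\varphi):=\sum_{xy\in E}c_{xy}(|\varphi(x)-\varphi(y)|)$. Then
\begin{equation}\label{eq:pot}
D(v,S)=\max\{\varphi(v):\varphi|_S=0,\ \calE(\varphi)\le1\}.
\end{equation}
For one inequality take $\varphi=d_\ell(\cdot,S)$, and for the other take $\ell_{xy}=|\varphi(x)-\varphi(y)|$. Disjointly supported functions of low energy will replace the disjoint balls used in a fixed metric.

\begin{lemma}\label{lem:pack}
Given $r,\eps>0$, we can deterministically compute a set $A\subseteq C$ with $D(v,A)\le2(1+\eps)r$ for all $v\in C$, and functions $\psi_a:V\to[0,r]$ for $a\in A$ with disjoint supports, $\psi_a(a)=r$ and $\calE(\psi_a)\le1$.
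\end{lemma}

\begin{proof}
Start with one client $a$ and $\psi_a\equiv r$. We maintain the conditions on the functions, and increase the potential $\sum_{a\in A}(1-\calE(\psi_a))$. It starts at $1$ and never exceeds $n$.

Suppose a client $v$ has $D(v,A)>2(1+\eps)r$. Solve the linear program \eqref{eq:pot} and scale the solution down. This gives $\varphi$ with $\varphi|_A=0$, $\varphi(v)=2r$ and $\calE(\varphi)\le1/(1+\eps)$. Define
\[\chi:=(r-\varphi)_+,\qquad\psi_v:=\min\{r,(\varphi-r)_+\}.\]
Across any edge, the absolute differences of $\chi$ and $\psi_v$ sum to at most that of $\varphi$. Each $c_e$ is superadditive, so $\calE(\chi)+\calE(\psi_v)\le\calE(\varphi)$.

Replace each old $\psi_a$ by $\min\{\psi_a,\chi\}$, and add $v$ to $A$. The supports stay disjoint. Also $\psi_a(a)$ stays $r$, since $\chi(a)=r$. The difference of an old $\psi_a$ across an edge can grow only if both ends lie in its support, which happens for at most one $a$. In that case it grows to at most the difference of $\chi$. So the old energies grow by at most $\calE(\chi)$ in total, and the potential grows by at least $1-\calE(\varphi)\ge\eps/(1+\eps)$.

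Finally, discard every $a$ with $\calE(\psi_a)>1$. This only raises the potential. The process ends after at most $n(1+\eps)/\eps$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
As before we guess $r$ from a geometric sequence, and a sufficiently small $r$ covers the case $\opt=0$. If $r>\opt$, every support in Lemma~\ref{lem:pack} meets $\OPT$, since otherwise \eqref{eq:pot} gives $D(a,\OPT)\ge r$. Hence $|A|\le k$. For $k$-center, take $\opt<r\le(1+\eps)\opt$, output $A$, and rescale $\eps$.

For $k$-supplier, take $2\opt<r\le4\opt$ and $\eps=1$. Let $O_a$ be the part of $\OPT$ in the support of $\psi_a$, and let $\varphi$ attain $D(a,O_a)$ in \eqref{eq:pot}. The function $\min\{\varphi,\psi_a\}$ vanishes on $\OPT$ and has energy at most $2$, so half of it has energy at most $1$. Thus $\min\{\varphi(a),r\}\le2\opt$, and therefore $D(a,O_a)<r$.

Let $K$ be the constant ratio of Theorem~\ref{thm:main} for $T=1$. Run that algorithm with $a$ as the only client and with $1,2,\dots$ centers, until it returns a set $S_a$ with $D(a,S_a)\le Kr$. With high probability $|S_a|\le|O_a|$. The sets $O_a$ are disjoint, so $S:=\bigcup_aS_a$ has at most $k$ elements. For every $\ell\in\calU$ and $v\in C$,
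\[d_\ell(v,S)\le d_\ell(v,A)+\max_{a\in A}d_\ell(a,S)\le(4+K)r.\qedhere\]
\end{proof}

\begin{thebibliography}{AGGMM09}

\bibitem[AGGMM09]{AGGMM09} K.~Andreev, C.~Garrod, D.~Golovin, B.~Maggs, and A.~Meyerson. Simultaneous source location. \emph{ACM Transactions on Algorithms}, 6(1), 2009.

\bibitem[AGGN10]{AGGN10} B.~Anthony, V.~Goyal, A.~Gupta, and V.~Nagarajan. A plant location guide for the unsure: approximation algorithms for min-max location problems. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[AIMF02]{AIMF02} K.~Arata, S.~Iwata, K.~Makino, and S.~Fujishige. Locating sources to meet flow demands in undirected networks. \emph{Journal of Algorithms}, 42, 2002.

\bibitem[BCMN14]{BCMN14} S.~Bhattacharya, P.~Chalermsook, K.~Mehlhorn, and A.~Neumann. New approximability results for the robust $k$-median problem. In \emph{SWAT}, 2014. Numbering as in arXiv:1309.4602.

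\bibitem[BN99]{BN99} A.~Ben-Tal and A.~Nemirovski. Robust solutions of uncertain linear programs. \emph{Operations Research Letters}, 25, 1999.

\bibitem[BS03]{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 2003.

\bibitem[CCPV07]{CCPV07} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{IPCO}, 2007.

\bibitem[CCS25]{CCS25} D.~Chakrabarty, J.~Conroy, and A.~Sarkar. Clustering in varying metrics. In \emph{FSTTCS}, 2025. arXiv:2510.07860.

\bibitem[CGTS02]{CGTS02} M.~Charikar, S.~Guha, \'E.~Tardos, and D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{Journal of Computer and System Sciences}, 65(1), 2002.

\bibitem[CKY06]{CKY06} M.~Chrobak, C.~Kenyon, and N.~Young. The reverse greedy algorithm for the metric $k$-median problem. \emph{Information Processing Letters}, 97, 2006.

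\bibitem[CVZ10]{CVZ10} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.

\bibitem[FH77]{FH77} D.~R.~Fulkerson and G.~C.~Harding. Maximizing the minimum source-sink path subject to a budget constraint. \emph{Mathematical Programming}, 13, 1977.

\bibitem[GB09]{GB09} A.~Guillory and J.~Bilmes. Label selection on graphs. In \emph{NIPS}, 2009.

\bibitem[HN79]{HN79} W.-L.~Hsu and G.~Nemhauser. Easy and hard bottleneck location problems. \emph{Discrete Applied Mathematics}, 1, 1979.

\bibitem[HS86]{HS86} D.~Hochbaum and D.~Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33(3), 1986.

\bibitem[JMP26]{JMP26} J.~John, S.~Meierhans, and M.~Probst Gutenberg. An approximation algorithm for graph label selection. In \emph{ICML}, 2026. arXiv:2605.18623.

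\bibitem[Lov76]{Lov76} L.~Lov\'asz. On some connectivity properties of Eulerian graphs. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 28, 1976.

\bibitem[Meg74]{Meg74} N.~Megiddo. Optimal flows in networks with multiple sources and sinks. \emph{Mathematical Programming}, 7, 1974.

\bibitem[MV21]{MV21} Y.~Makarychev and A.~Vakilian. Approximation algorithms for socially fair clustering. In \emph{COLT}, 2021.

\bibitem[SM98]{SM98} D.~Serra and V.~Marianov. The $p$-median problem in a changing network: the case of Barcelona. \emph{Location Science}, 6, 1998.

\end{thebibliography}

\appendix
\section{Useful facts}

\begin{fact}\label{fact:gamma}
Properties \eqref{eq:add} and \eqref{eq:young} hold.
\end{fact}

\begin{proof}
Each summand of $\Gamma_t$ is a nonnegative convex function of one coordinate that vanishes at zero. Such a function is superadditive, and \eqref{eq:add} follows edge by edge.

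Write $c_t(\ell):=\sum_ec_{t,e}(\ell_e)$, so that $\Gamma_t(x)=\sup_{\ell\ge0}(\langle\ell,x\rangle-c_t(\ell))$. For $\ell\in\calU_t$ this gives $\langle\ell,x\rangle\le1+\Gamma_t(x)$, which proves the first part of \eqref{eq:young}. For the second part, let $\norm x\le1$ and $c_t(\ell)<\infty$. By convexity, $\ell/\max\{1,c_t(\ell)\}\in\calU_t$. Hence $\langle\ell,x\rangle\le\max\{1,c_t(\ell)\}\le1+c_t(\ell)$.
\end{proof}

\begin{fact}\label{fact:tail}
Let $\xi_1,\xi_2,\dots$ be random variables such that $\xi_i$, given the past, is Poisson with mean $m_i$. Suppose $m_i$ and $a_i\in[0,1]$ are determined by the past. Put $W:=\sum_ia_i\xi_i$ and $Z:=\sum_ia_im_i$. Then for every $K>0$,
\[\Pr\Big[W>(2K+2)\rho\ \text{ and }\ Z\le K\sqrt{\log16T}\Big]\le\frac1{16T}.\]
\end{fact}

\begin{proof}
For $\vartheta>0$, the conditional expectation of $\exp(\vartheta a_i\xi_i)$ is $\exp(m_i(\mathrm e^{\vartheta a_i}-1))\le\exp(a_im_i\mathrm e^\vartheta)$. Hence $\EE\exp(\vartheta W-\mathrm e^\vartheta Z)\le1$. Take $\vartheta=\frac12\log\log16T$. On the event in question, $\vartheta W-\mathrm e^\vartheta Z\ge\log16T$, and Markov's inequality finishes the proof.
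\end{proof}

\end{document}
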